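# On Nonlinear Gauss–Seidel Iterations for M-Functions Which Need Not Be Surjective

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

If $A$ is an M-matrix, the Gauss–Seidel and Jacobi iterations for $Ax=z$ converge from every starting point. Rheinboldt (1970, Theorem 3.3) carried this over to nonlinear systems

$$Fx=z,\qquad F=(f_1,\dots,f_n)^T:R^n\to R^n, \tag{1.1}$$

with relaxation factors in an interval $[\epsilon,1]$, $\epsilon>0$, under two hypotheses:

$$F\text{ is a continuous M-function;} \tag{1.2}$$

$$F(R^n)=R^n. \tag{1.3}$$

For matrices, (1.3) follows from (1.2). For nonlinear mappings it is a real restriction. It demands a solution for every right-hand side although only one is of interest, and it can fail for a network whose flows saturate.

The theorem was extended to block processes by Rheinboldt (1971) and to asynchronous processes by El Baz (1990), whose global result again assumes (1.2) and (1.3). Further asynchronous schemes were treated by Frommer (1991) and by Miellou, El Baz, and Spiteri (1998). The usual argument for M-functions encloses the starting point between vectors $a$ and $b$ with $Fa\le z\le Fb$. Without (1.3) such vectors need not exist. Moré (1971, 1972) obtained global results from other hypotheses, namely convexity, for Newton–Gauss–Seidel methods, and nonlinear diagonal dominance. To our knowledge, it has not been determined what must replace (1.3) for a general M-function.

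We answer this question here. Assume (1.2), and agree to take a unit step in the appropriate direction whenever a scalar equation of the iteration has no root.

In Section 3 we give, for $z\in F(R^n)$, a *necessary and sufficient* condition for the global convergence of all relaxation processes. These processes allow free orderings, blocks, unbounded delays, and componentwise relaxation factors in $[0,1]$ with divergent sums.

In Section 4 we show that the condition holds under (1.3), so that the global theorems of Rheinboldt (1970) and El Baz are special cases. It also holds whenever each $f_i$ is uniformly continuous, convex, concave, or of the form $h(x_i)-g(x)$ with continuous $h$ and isotone $g$. For these M-functions, *the Gauss–Seidel and Jacobi iterations converge from every starting point if and only if (1.1) has a solution*. For the unrelaxed iterations we prove the same for every M-function of the network form $f_i(x)=\sum_j\varphi_{ij}(x_i,x_j)$ with continuous $\varphi_{ij}$.

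Section 5 shows that solvability alone is not enough in general, and that for networks underrelaxation can destroy convergence. It also disproves Rheinboldt's conjecture on the converse of his theorem. Finally, Section 6 gives two modifications, one of the ordering and one by a truncation and a vanishing shift. Each converges for *every* continuous M-function on $R^n$ whenever a solution exists.

## 2. M-Functions and Relaxation Processes

Inequalities and maxima of vectors are taken componentwise. We write $N=\{1,\dots,n\}$, $e^i$ for the unit vectors, $e_I=\sum_{i\in I}e^i$, and $e=e_N$. The vector $x[i,t]$ is obtained from $x$ by replacing $x_i$ with $t$. Isotone means order-preserving, and antitone means order-reversing.

**Definition 2.1.** A mapping $F:R^n\to R^n$ is an *M-function* if it is inverse isotone, that is, $Fx\le Fy$ implies $x\le y$, and off-diagonally antitone, that is,

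$$x\le y\ \text{ and }\ x_i=y_i\quad\text{imply}\quad f_i(x)\ge f_i(y). \tag{2.1}$$

Except in connection with Theorem 5.2, **$F$ always denotes a continuous M-function on $R^n$**. The mapping $x\mapsto-F(-x)$ is then also one. Thus every statement about upper bounds has a counterpart for lower bounds, which we say follows *by reflection*.

The facts in the next lemma are known; see Rheinboldt (1970) and Moré and Rheinboldt (1973).

**Lemma 2.2.** (a) *If $f_i(x)\le f_i(y)$ for every $i$ with $x_i>y_i$, then $x\le y$.*

(b) *Each $f_i$ is strictly increasing in $x_i$.*

(c) *$F(R^n)$ is open, and $F^{-1}$ is continuous on it.*

*Proof.* Let $w=\max(x,y)$. By (2.1), $f_i(w)\le f_i(x)\le f_i(y)$ if $x_i>y_i$, and $f_i(w)\le f_i(y)$ otherwise. Hence $w\le y$, which is (a). Part (b) is (a) for vectors differing in one component. Since $F$ is injective, (c) follows from the invariance of domain.

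For fixed $z$, set

$$T_i(x)=\sup\{t\in R^1\mid f_i(x[i,t])\le z_i\}\in[-\infty,+\infty].$$

This is the root of the $i$th scalar equation when there is one. The function $T_i$ is isotone and independent of $x_i$, and for real $t$

$$t\le T_i(x)\iff f_i(x[i,t])\le z_i,\qquad t\ge T_i(x)\iff f_i(x[i,t])\ge z_i. \tag{2.2}$$

A *Gauss–Seidel step* at $i$ with factor $\omega$ replaces $x_i$ by $(1-\omega)x_i+\omega\xi$. Here $\xi=T_i(x)$ if this is finite, and $\xi=x_i\pm1$ if $T_i(x)=\pm\infty$. The $k$th sweep of the *Gauss–Seidel iteration* performs these steps for $i=1,\dots,n$ in turn with a factor $\omega_k$. The *Jacobi iteration* performs them simultaneously from the same vector. For both we assume

$$0<\omega_k\le1,\qquad \sum_k\omega_k=\infty. \tag{2.3}$$

We include these iterations in a wider class, modeled on the chaotic relaxations of Chazan and Miranker (1969). Componentwise factors with divergent sums are used, for example, by Tsitsiklis (1994).

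**Definition 2.3.** A *relaxation process* for (1.1) consists of vectors $x^k,\xi^k\in R^n$, factors $\omega_i^k\in[0,1]$ with $\sum_k\omega_i^k=\infty$ for each $i$, and integers $0\le\sigma_k\le k$ with $\sigma_k\to\infty$, such that

$$x_i^{k+1}=(1-\omega_i^k)x_i^k+\omega_i^k\xi_i^k,\qquad i\in N,\quad k\ge0. \tag{2.4}$$

If $\omega_i^k=0$, then $\xi_i^k=x_i^k$. Otherwise $i$ is *active* at step $k$, and

$$\min(t_i^k,x_i^k+1)\le\xi_i^k\le\max(t_i^k,x_i^k-1),\qquad t_i^k=T_i(v^{k,i}), \tag{2.5}$$

where each $v_j^{k,i}$ is one of the numbers $x_j^l,\xi_j^l$ with $\sigma_k\le l\le k$. The starting point $x^0$ is arbitrary. The process *converges* if $\{x^k\}$ does, and it is *unrelaxed* if all factors are $0$ or $1$.

Condition (2.5) always admits the exact root. If the root is missing or more than a unit away, it admits any point at distance at least one on the way to $t_i^k$. The choice $v^{k,i}=x^k$ gives the two iterations above, and older values give their asynchronous forms. The choice $v^{k,i}=\xi^k$ includes the simultaneous solution of a block of equations.

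**Lemma 2.4.** *If $t_i^k\le a\in R^1$ at all sufficiently late steps at which $i$ is active, then $\limsup_k\max(x_i^k,\xi_i^k)\le a$.*

*Proof.* Put $d_k=\max(x_i^k-a,0)$. At late active steps, (2.5) gives $\xi_i^k-a\le d_k-\min(d_k,1)$. Hence for all large $k$,

$$\xi_i^k-a\le d_k,\qquad d_{k+1}\le d_k-\omega_i^k\min(d_k,1).$$

Since the factors have a divergent sum, $d_k\to0$.

In particular, a limit $x$ of the Gauss–Seidel or Jacobi iteration solves (1.1). Indeed, $f_i(x)>z_i$ would give $T_i(v)\le a<x_i$ for some $a$ and all $v$ near $x$, contrary to the lemma. The case $f_i(x)<z_i$ is excluded by reflection.

## 3. A Necessary and Sufficient Condition for Global Convergence

Rheinboldt (1970, Theorem 3.7) showed that (1.3) is equivalent to a coercivity property of $F$. The condition we need is a coercivity property at the single value $z$.

**Definition 3.1.** A sequence $\{y^m\}\subset R^n$ is an *upper escape sequence* for $z$ if there are a nonempty set $I\subset N$, with complement $J$, and positive numbers $\delta_m\to0$ such that

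$$\begin{aligned}
&y_i^m\to+\infty, && f_i(y^m)\le z_i, && i\in I,\\
&y_j^m\to y_j\in R^1, && f_j(y^m-\delta_me^j)\le z_j, && j\in J.
\end{aligned} \tag{3.1}$$

*Lower escape sequences* are defined with $-\infty$, $+\delta_me^j$, and reversed inequalities. The mapping $F$ is *coercive at $z$* if there is no escape sequence of either kind.

The perturbations $\delta_m$ are the essential feature. Without them, inverse isotonicity would exclude (3.1) for every $z\in F(R^n)$.

In place of an enclosure of the starting point, we use the running maxima of the process itself.

**Lemma 3.2.** *Let $Fx^*=z$, and consider a relaxation process.*

(a) *If $\{x^k\}$ and $\{\xi^k\}$ are bounded above, then $\limsup_k x_i^k\le x_i^*$ for all $i$.*

(b) *Otherwise there is an upper escape sequence for $z$.*

*Proof.* Set

$$u_i=\max\Big(x_i^*,\ \limsup_k\max(x_i^k,\xi_i^k)\Big),\qquad I=\{i\mid u_i=+\infty\},\qquad J=N\setminus I. \tag{3.2}$$

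Fix $\delta>0$, and choose $K$ so that $v_j^{k,i}\le u_j+\delta$ for all $j\in J$, $k\ge K$, and active $i$. Define

$$w_i^k=\max(x_i^*,x_i^0,\xi_i^0,\dots,\xi_i^k),\quad i\in I;\qquad w_j^k=u_j+\delta,\quad j\in J.$$

For $i\in I$, (2.4) gives $x_i^{k+1}\le w_i^k$, and $w_i^k$ increases to $+\infty$. Moreover,

$$x^*\le w^k,\qquad v^{l,i}\le w^k\quad\text{for }K\le l\le k. \tag{3.3}$$

We claim that for all large $k$

$$f_i(w^k)\le z_i,\quad i\in I;\qquad f_j(w^k-2\delta e^j)\le z_j,\quad j\in J. \tag{3.4}$$

Let $i\in I$, take $k$ so large that $w_i^k>w_i^K$, and let $l$ be the least index with $w_i^l=w_i^k$. Then $K<l\le k$ and $\xi_i^l=w_i^k>w_i^{l-1}\ge x_i^l$. So $i$ is active at step $l$, and (2.5) and (3.3) give

$$w_i^k\le t_i^l\le T_i(w^k).$$

By (2.2), this is the first part of (3.4).

For $j\in J$ we must show that $T_j(w^k)\ge u_j-\delta$. If $u_j=x_j^*$, this follows from $T_j(w^k)\ge T_j(x^*)=x_j^*$. Otherwise $u_j$ equals the upper limit in (3.2), and Lemma 2.4 provides an active step $l\ge K$ with $t_j^l>u_j-\delta$. By (3.3), $T_j(w^k)\ge t_j^l$ for all $k\ge l$. This proves (3.4).

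In case (a), $I$ is empty and $w^k=u+\delta e$. Letting $\delta\to0$ in (3.4), we obtain $Fu\le z$, and hence $u\le x^*$.

In case (b), $I$ is not empty. For $\delta=1/m$, let $y^m$ be a vector $w^k$ which satisfies (3.4) and has $w_i^k\ge m$ for all $i\in I$. Then (3.1) holds with $\delta_m=2/m$.

We can now prove the main result.

**Theorem 3.3.** *Let $F:R^n\to R^n$ be a continuous M-function, let $Fx^*=z$, and fix $\omega\in(0,1)$. The following statements are equivalent:*

(a) *$F$ is coercive at $z$.*

(b) *Every relaxation process for $Fx=z$ converges to $x^*$.*

(c) *For every starting point, every sequence of Gauss–Seidel steps with factor $\omega$ in which each index occurs infinitely often produces bounded iterates.*

*Proof.* Lemma 3.2 and its reflection give (a) ⇒ (b). The sequences in (c) are relaxation processes, so (b) ⇒ (c).

For (c) ⇒ (a), suppose that there is an escape sequence. By reflection we may assume (3.1). We shall construct unbounded iterates in the set

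$$U=\{x\in R^n\mid x_j>y_j\text{ for all }j\in J\}.$$

(1) *From any $x\in U$, finitely many steps at indices in $I$ can raise all components in $I$ above any prescribed bound.*

Visit the indices in $I$ cyclically, and perform the step at $i$ only if the current vector $v$ satisfies $T_i(v)\ge v_i$. The current vectors increase to a limit $p\in(-\infty,+\infty]^n$, with $p_j=x_j$ for $j\in J$. Suppose that $L=\{i\in I\mid p_i<\infty\}$ is not empty. Choose $m$ with $y_j^m<x_j$ on $J$ and $y_i^m>p_i$ on $L$, and put

$$q_i=p_i,\quad i\in L\cup J;\qquad q_i=y_i^m,\quad i\in I\setminus L.$$

If $f_i(q)<z_i$ for some $i\in L$, then by continuity and (2.2) there is an $\eta\in(0,1)$ with $T_i(q-\eta e)\ge p_i+\eta$. The current vectors eventually lie above $q-\eta e$. From then on, every visit to $i$ raises that component by at least $\omega\eta$, which contradicts $p_i<\infty$.

Hence $f_i(y^m)\le z_i\le f_i(q)$ for all $i\in L$. These are exactly the indices with $y_i^m>q_i$, so Lemma 2.2(a) gives the contradiction $y^m\le q$. Thus $L$ is empty.

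(2) *For $x\in U$ and $j\in J$, the steps in (1) can be chosen so that a subsequent step at $j$ stays in $U$.*

Since $\omega<1$, there is an $a<y_j$ with $(1-\omega)x_j+\omega a>y_j$. Choose $m$ such that $y_j^m-\delta_m\ge a$ and $y_r^m\le x_r$ for all $r\in J$. Use (1) to reach a vector $v\ge y^m$ which agrees with $x$ on $J$. By (3.1),

$$T_j(v)\ge T_j(y^m)\ge y_j^m-\delta_m\ge a.$$

The step at $j$ therefore has $\xi\ge\min(T_j(v),x_j+1)\ge a$, and its result lies in $U$.

(3) Start in $U$ and proceed in rounds $r=1,2,\dots$. In round $r$, apply (2) to each $j\in J$ in turn, and then use (1) to raise all components in $I$ above $r$. Every index occurs infinitely often and the iterates are unbounded, so (c) fails.

## 4. Conditions for Coercivity and Network Flows

We show next that coercivity is often automatic. Consider the following properties of a component $f_j$.

**(A)** For all $c,\epsilon>0$ there is a $\delta>0$ such that $|f_j(x+se^j)-f_j(x)|\le\epsilon$ whenever $x\in R^n$, $|x_j|\le c$, and $|s|\le\delta$.

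**(B)** For each $I\subset N\setminus\{j\}$, the two monotone limits $\lim_{t\to\pm\infty}f_j(x+te_I)$ are continuous functions of $x$ with values in $[-\infty,+\infty]$.

Both properties allow $f_j$ to be bounded.

**Theorem 4.1.** *Let $z\in F(R^n)$. Then $F$ is coercive at $z$ in each of the following cases:*

(a) *For every $x$ there are vectors $a\le x\le b$ with $Fa\le z\le Fb$. This holds, in particular, if $F$ is surjective.*

(b) *Each component of $F$ has at least one of the properties* (A), (B).

*Proof.* By reflection it suffices to exclude (3.1).

(a) Choose $b$ with $Fb\ge z$ and $b_j\ge y_j^m$ for all $j\in J$ and all $m$. If $y_i^m>b_i$, then $i\in I$ and $f_i(y^m)\le f_i(b)$. Lemma 2.2(a) gives $y^m\le b$, which is impossible for large $m$. If $F$ is surjective, take $a=F^{-1}\min(z,Fx)$ and $b=F^{-1}\max(z,Fx)$.

(b) By Lemma 2.2(c), $z+\epsilon e\in F(R^n)$ for some $\epsilon>0$. We show that $f_j(y^m)\le z_j+\epsilon$ for $j\in J$ and large $m$. This gives the contradiction $y^m\le F^{-1}(z+\epsilon e)$.

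Under (A), the inequality is immediate from (3.1). Under (B), let $g(x)=\lim_{t\to+\infty}f_j(x+te_I)$. This function depends only on the components in $J$, and $g\le f_j$. With $y=\sum_{r\in J}y_re^r$, continuity gives

$$g(y)=\lim_m g(y^m-\delta_me^j)\le z_j.$$

Hence $f_j(y+te_I)<z_j+\epsilon$ for some $t$. For large $m$, (2.1) and the continuity of $f_j$ now give

$$f_j(y^m)\le f_j\Big(\sum_{r\in J}y_r^me^r+te_I\Big)<z_j+\epsilon .$$

**Theorem 4.2.** *Let $F:R^n\to R^n$ be a continuous M-function. Suppose that each component $f_j$ is of one of the following types, which may vary with $j$:*

(a) *$f_j$ is uniformly continuous;*

(b) *$f_j(x)=h(x_j)-g(x)$, with $h$ continuous and $g$ isotone;*

(c) *$f_j$ is convex or concave;*

(d) *$f_j(x)=h(x_j)+\sum_{r\ne j}g_r(x_j-x_r)$, with $h$ and the $g_r$ continuous.*

*If $Fx=z$ has a solution, every relaxation process converges to it. In particular, the Gauss–Seidel and Jacobi iterations with factors (2.3) converge from every starting point if and only if $z\in F(R^n)$.*

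*Proof.* By Theorems 3.3 and 4.1 and the remark after Lemma 2.4, we need only verify (A) or (B).

Type (a) has property (A). So does type (b), since for $s>0$

$$0\le f_j(x+se^j)-f_j(x)\le h(x_j+s)-h(x_j).$$

For type (d), each $g_r$ is isotone by (2.1). Each limit in (B) is therefore a continuous function plus a constant, possibly infinite.

Let $f_j$ be convex. The limit as $t\to+\infty$ is a convex function on $R^n$ with values in $[-\infty,\infty)$. It is therefore either identically $-\infty$, or finite and continuous. As $t\to-\infty$, the convex antitone function $t\mapsto f_j(x+te_I)$ tends to $+\infty$ unless it is constant. If it is constant for one point $\bar x$, then

$$f_j(x+te_I)\le\tfrac12f_j(\bar x+2te_I)+\tfrac12f_j(2x-\bar x)$$

shows that it is bounded above, and hence constant, for every $x$. This limit is thus either identically $+\infty$ or equal to $f_j$, and (B) holds. The concave case follows by reflection.

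By a theorem of Gale and Nikaido (1965), a continuously differentiable mapping on $R^n$ whose Jacobian is everywhere a nonsingular M-matrix is an M-function. If the diagonal entries of the Jacobian are bounded by a constant $c$, then (b) applies with $h(t)=ct$. No bound on the inverse of the Jacobian is needed.

The enclosure argument does not yield Theorem 4.2. Consider the Lipschitz mapping

$$Fx=\big(x_1-x_2+\arctan x_1-x_3,\ \ x_2-x_1,\ \ 2x_3-\arctan x_1\big)^T .$$

It satisfies (2.1), and it is inverse isotone because

$$x_3=f_1+f_2+f_3,\qquad \arctan x_1=f_1+f_2+x_3,\qquad x_2=x_1+f_2 .$$

Thus all relaxation processes for $Fx=0$ converge to $0$. However, $Fb\ge0$ implies $b_3\le\arctan b_1<\pi/2$, so no starting point with $x_3^0\ge\pi/2$ can be enclosed.

We turn to network functions of the kind studied by Birkhoff and Kellogg (1966) and Porsching (1969):

$$f_i(x)=\sum_{j=1}^n\varphi_{ij}(x_i,x_j),\qquad \varphi_{ij}:R^2\to R^1\text{ continuous}. \tag{4.1}$$

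Rheinboldt (1970, Section 5) obtains global convergence for network problems from surjectivity assumptions on the conductances $\varphi_{ij}$. For an M-function (4.1) and unrelaxed processes, solvability suffices, even if $F$ is not coercive at $z$.

**Theorem 4.3.** *Let $F$ be an M-function of the form (4.1), and let $Fx^*=z$. Then every unrelaxed relaxation process converges to $x^*$.*

*Proof.* Here $\xi^k=x^{k+1}$. Define $u,I,J$ by (3.2). By Lemma 3.2(a) and reflection, it suffices to show that $I$ is empty. Suppose that it is not.

Take $\epsilon>0$ with $z+\epsilon e\in F(R^n)$. Choose $\delta\in(0,\frac12)$ so that, for all $j,r\in J$, the oscillation of $\varphi_{jr}$ on $[u_j-\delta,u_j+\delta]\times[u_r-\delta,u_r+\delta]$ is at most $\epsilon/n$. Then choose $K_0<K_1<K_2$ such that:

- $x_j^k\le u_j+\delta$ and $v_j^{k,i}\le u_j+\delta$ for $j\in J$, $k\ge K_0$, and active $i$;
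- every index is active at some step in $[K_0,K_1)$;
- $\sigma_k\ge K_1$ for $k\ge K_2$.

Put $w^k=\max(x^*,x^{K_1},\dots,x^{k+1})$. For all large $k$,

$$|w_j^k-u_j|\le\delta,\quad j\in J;\qquad w_i^k>\max(x_i^*,x_i^0,\dots,x_i^{K_2}),\quad i\in I. \tag{4.2}$$

Fix such a $k$. For $i\in I$, the number $w_i^k$ is then the largest of $x_i^0,\dots,x_i^{k+1}$. It first occurs as $x_i^{l+1}>x_i^l$ with $K_2\le l\le k$. Since $v^{l,i}\le w^k$, (2.5) gives $w_i^k\le T_i(w^k)$, that is, $f_i(w^k)\le z_i$.

Let $j\in J$. If $w_j^k=x_j^*$, then $f_j(w^k)\le z_j$ by (2.1). Otherwise $w_j^k=\xi_j^l$ for a step $l\in[K_0,k]$ at which $j$ is active. Since

$$x_j^l-1\le u_j+\delta-1<u_j-\delta\le w_j^k,$$

(2.5) gives $w_j^k\le T_j(v^{l,j})$. Let $w'$ arise from $w^k$ by replacing the $r$th component with $u_r+\delta$ for each $r\in J\setminus\{j\}$. Then $v_r^{l,j}\le w'_r$ for all $r\ne j$, so $w_j^k\le T_j(w')$ and $f_j(w')\le z_j$. By (4.1), (4.2), and the choice of $\delta$, it follows that $f_j(w^k)\le z_j+\epsilon$.

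Altogether, $w^k\le F^{-1}(z+\epsilon e)$ for all large $k$, which contradicts $I\ne\emptyset$.

## 5. Counterexamples

For isotone iterations it is known that an order condition at a single equilibrium does not ensure global convergence; see Rüffer (2010). We show that even inverse isotonicity on all of $R^n$ does not. In both examples every scalar equation has a root, so the convention on unit steps plays no part.

**Theorem 5.1.** (a) *There are a continuous M-function on $R^4$, a vector $z$ in its range, and a starting point for which the Gauss–Seidel and Jacobi iterates are unbounded for every sequence of factors (2.3).*

(b) *There is an M-function of the form (4.1) on $R^3$ with the following property. For every constant factor $\omega\in(0,1)$, there are a vector $z$ in its range and a starting point for which both iterations are unbounded.*

*Proof.* Let $\varphi(s,t)=s$ for $s\ge0$ and $\varphi(s,t)=s\exp t$ for $s<0$. This function is continuous, antitone in $t$, and an increasing bijection of $R^1$ in $s$. Its inverse in $s$ is $\psi(w,t)=w$ for $w\ge0$ and $\psi(w,t)=w\exp(-t)$ for $w<0$, which is isotone in both variables. In this proof $k$ counts sweeps.

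(a) With $\mu=\max(x_3,x_4)$, define

$$\begin{aligned}
f_1&=x_1-x_2-\exp(-x_1)-\varphi(\mu,x_1), & f_2&=x_2-x_1,\\
f_3&=\varphi(2x_3-\mu,x_1), & f_4&=\varphi(2x_4-\mu,x_1).
\end{aligned}$$

Then (2.1) holds, and each $f_i$ is surjective in $x_i$. Since $\max(f_3,f_4)=\varphi(\mu,x_1)$, we recover $x$ from $Fx$ by the successive formulas

$$x_1=-\log\big(-f_1-f_2-\max(f_3,f_4)\big),\qquad x_2=x_1+f_2,$$

$$\mu=\psi(\max(f_3,f_4),x_1),\qquad x_j=\tfrac12\big(\mu+\psi(f_j,x_1)\big),\quad j=3,4.$$

All of them are isotone, so $F$ is an M-function.

Take $z=(2,2,-5,-5)^T$, which is the image of $(0,2,-5,-5)^T$. Then $T_1(x)\ge x_2+2$ if $\mu\ge0$, and always

$$T_2(x)=x_1+2,\qquad T_3(x)\ge\tfrac12\big(x_4-5\exp(-x_1)\big),\qquad T_4(x)\ge\tfrac12\big(x_3-5\exp(-x_1)\big).$$

Let $x^0=(0,0,35,35)^T$, $s_k=\sum_{l<k}\omega_l$, and $E_k=\exp(-2s_k)$. We claim that

$$x_1^k,\,x_2^k\ge2s_k,\qquad x_3^k,\,x_4^k\ge35E_k. \tag{5.1}$$

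Assume this for some $k$. In either iteration, the first two roots of the next sweep are at least $2s_k+2$, which gives the first part of (5.1) for $k+1$. The third root, and hence $x_3^{k+1}$, is at least $15E_k$. The fourth root is therefore at least $5E_k$. Thus

$$x_3^{k+1},\,x_4^{k+1}\ge35E_k(1-\omega_k+\omega_k/7)\ge35E_k\exp(-2\omega_k)=35E_{k+1},$$

by the convexity of the exponential and $\exp2>7$. This proves (5.1), and $x_1^k\to\infty$.

(b) Define

$$f_1=x_1-x_2-\exp(-x_1)-\varphi(x_3,x_1),\qquad f_2=x_2-x_1,\qquad f_3=\varphi(x_3,x_1).$$

This mapping has the form (4.1) and satisfies (2.1), and each $f_i$ is surjective in $x_i$. It is inverse isotone because $x_1=-\log(-f_1-f_2-f_3)$, $x_2=x_1+f_2$, and $x_3=\psi(f_3,x_1)$.

Choose $a>0$ with $q=\exp(-a\omega)<1-\omega$, and then $C$ with $C(1-\omega-q)\ge\omega(2a+1)$. Let $z=(a,a,-2a-1)^T$, the image of $(0,a,-2a-1)^T$. Then $T_1(x)\ge x_2+a$ if $x_3\ge0$, while $T_2(x)=x_1+a$ and $T_3(x)=-(2a+1)\exp(-x_1)$. For $x^0=(0,0,C)^T$, induction gives

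$$x_1^k,\,x_2^k\ge ka\omega,\qquad x_3^k\ge Cq^k$$

in both iterations, since $(1-\omega)Cq^k-\omega(2a+1)q^k\ge Cq^{k+1}$.

Together with Theorem 4.3, part (b) shows that $\omega=1$ cannot be admitted in Theorem 3.3.

Rheinboldt (1970, Theorem 3.4) also proved a converse of his convergence theorem. Let $F$ be continuous and off-diagonally antitone, and let each $f_i$ be strictly increasing and surjective in $x_i$. If $F$ is injective, and if the unrelaxed Jacobi or Gauss–Seidel iteration converges for all $z$ and $x^0$, then $F$ is a surjective M-function. He conjectured that injectivity can be omitted. This is false even when both iterations converge. The energy function in our proof is of the kind used for symmetric neural networks by Marcus and Westervelt (1989).

**Theorem 5.2.** *Let $g(t)=\frac34\tanh t$, and define $F:R^3\to R^3$ by $f_i(x)=x_i-\sum_{j\ne i}g(x_j)$. Then $F$ is continuous and off-diagonally antitone, each $f_i$ is strictly increasing and surjective in $x_i$, and both unrelaxed iterations converge for all $z$ and $x^0$. But $F$ is not injective, and hence not an M-function.*

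*Proof.* The first properties are evident, and $F(te)=(t-\frac32\tanh t)e$ vanishes for three values of $t$. It remains to prove convergence. The iterates are bounded because $g$ is.

Let $H$ be a primitive of $g^{-1}$ on $(-\frac34,\frac34)$, so that $H''\ge\frac43$. With $s_i=g(x_i)$, put

$$E(x)=\sum_i\big(H(s_i)-z_is_i\big)-\sum_{i<j}s_is_j .$$

Let $x'$ arise from $x$ by updating any set of components simultaneously, and put $d_i=s_i'-s_i$. For an updated component, $H'(s_i')=x_i'=z_i+\sum_{j\ne i}s_j$. For the others, $d_i=0$. Hence

$$E(x')-E(x)=\sum_i\big(H(s_i')-H(s_i)-H'(s_i')d_i\big)-\sum_{i<j}d_id_j\le\Big(-\frac23+\frac12\Big)\sum_id_i^2 .$$

Since the iterates stay in a compact set, their successive differences tend to zero in both iterations. So every limit point solves $Fx=z$.

This equation has only finitely many solutions. Indeed, let $h$ be the real-analytic inverse of $t\mapsto t+g(t)$. A solution satisfies $x_i=h(z_i+S)$, where $S=\sum_ig(x_i)\in[-\frac94,\frac94]$ is a zero of the nonconstant analytic function $S-\sum_ig(h(z_i+S))$. A bounded sequence with finitely many limit points and successive differences tending to zero converges.

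## 6. Convergent Processes for Arbitrary M-Functions

By Theorem 5.1, a result for all continuous M-functions and all $z$ in their range requires a change in the iteration. One possibility is to keep the Gauss–Seidel steps and let the residuals determine their order.

Fix $\omega\in(0,1]$ and proceed in stages $m=1,2,\dots$. In stage $m$, perform steps with factor $\omega$ at any indices $i$ satisfying

$$\begin{aligned}
&x_i>-m\ \text{ and }\ f_i(x)>z_i+1/m &&\text{if $m$ is odd},\\
&x_i<m\ \text{ and }\ f_i(x)<z_i-1/m &&\text{if $m$ is even},
\end{aligned} \tag{6.1}$$

until no such index remains. If only finitely many steps occur in all, we regard the sequence as eventually constant.

**Theorem 6.1.** *Let $F:R^n\to R^n$ be a continuous M-function, and let $Fx^*=z$. For every starting point, each stage of (6.1) is finite, and the iterates converge to $x^*$.*

*Proof.* Suppose that an odd stage is infinite. Its iterates decrease, and a component is no longer changed once it is at most $-m$. They therefore have a finite limit $p$. An index $i$ used infinitely often has $f_i(p)>z_i$, so $T_i(x)\le x_i-\eta$ for some $\eta\in(0,1)$ and all $x$ near $p$. Each late step at $i$ then lowers $x_i$ by at least $\omega\eta$, which is impossible. Even stages are finite by reflection.

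For large $m$, the vectors $a^m=F^{-1}(z-e/m)$ and $b^m=F^{-1}(z+e/m)$ exist, and both tend to $x^*$ by Lemma 2.2(c). At the end of a late odd stage, $x_i>b_i^m$ implies $x_i>-m$, and hence $f_i(x)\le f_i(b^m)$. Thus $x\le b^m$ by Lemma 2.2(a). All later steps preserve this inequality, since $T_i(b^m)\le b_i^m$. By reflection, $x\ge a^m$ holds permanently after each late even stage $m$. Convergence follows.

The second possibility keeps the usual order of the sweeps and uses a schedule which is independent of $F$, $z$, and $x^0$. Given factors (2.3), divide the sweeps into consecutive stages $m=1,2,\dots$, where stage $m$ ends as soon as its factors add up to at least $2nm^2$. In stage $m$, use the step

$$x_i^{k+1}=(1-\omega_k)x_i^k+\omega_k\Big(P_m\big(T_i(v)\big)+\frac{(-1)^m}{m}\Big),\qquad P_m(t)=\max(-m,\min(t,m)). \tag{6.2}$$

Here $v=x^k$ in the Jacobi form, and $v=(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_n^k)^T$ in the Gauss–Seidel form. The proof below moves an upper bound along a decreasing path, a device related to the paths of decay in Rüffer (2010).

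**Theorem 6.2.** *Let $F:R^n\to R^n$ be a continuous M-function, and let $z,x^0\in R^n$. Either form of (6.2) converges if and only if $Fx=z$ has a solution, and the limit is then that solution.*

*Proof.* Suppose that the iterates converge to $x$ and that $f_i(x)>z_i$. Then $T_i(v)\le a<x_i$ for some $a$ and all $v$ near $x$. Every late sweep therefore lowers the $i$th component by at least a fixed positive multiple of $\omega_k$, contrary to (2.3). With reflection, this gives $Fx=z$.

Conversely, let $Fx^*=z$.

(1) Let $m$ be odd and $m\ge\max(\|x^0\|_\infty,\|x^*\|_\infty)$. We show that $x\le x^*$ at the end of stage $m$. Consider the compact set

$$S=\{u\mid x^*\le u\le me,\ \text{and for each } i \text{ either } u_i=m \text{ or } f_i(u)\ge z_i\},$$

and put $\lambda(u)=\sum_i(u_i-x_i^*)$. We claim that for $u\in S$ and $\eta>0$ there is a $u'\in S$ with

$$u'\ge u-\eta e,\qquad \lambda(u')\le\max(0,\lambda(u)-\eta). \tag{6.3}$$

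Let $u'$ minimize $\lambda$ over the vectors $w\in S$ with $w\le u$ and $\lambda(w)\ge\lambda(u)-\eta$. The first inequality in (6.3) then holds. If the second failed, we would have $u'\not\le x^*$, and Lemma 2.2(a) would give an $i$ with $u_i'>x_i^*$ and $f_i(u')>z_i$. By continuity and (2.1), a small decrease of $u_i'$ would preserve all the constraints. This contradicts minimality and proves the claim.

If $u\in S$ and $v\le u$, then $P_m(T_i(v))\le u_i$ by (2.2). So if $x^k\le u$ before a sweep of stage $m$, all vectors in that sweep lie below $u$, and

$$x^{k+1}\le u-(\omega_k/m)e\le u',$$

where $u'$ is given by (6.3) with $\eta=\omega_k/m$.

At the start of the stage we have $x\le me$ by (6.2). Moreover, $me\in S$ and $\lambda(me)\le2nm$. The numbers $\omega_k/m$ of the stage add up to at least $2nm$. At its end, therefore, $x$ lies below a vector of $S$ with $\lambda=0$, and this vector is $x^*$. By reflection, $x\ge x^*$ at the end of each late even stage.

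(2) For small $\epsilon>0$, let $a=F^{-1}(z-\epsilon e)$ and $b=F^{-1}(z+\epsilon e)$. Then $x_i^*\le T_i(b)<b_i$, so $P_m(T_i(b))+1/m\le b_i$ for all $i$ and all large $m$. Thus all late stages, odd or even, preserve the inequality $x\le b$. Likewise they preserve $x\ge a$. Since $a\le x^*\le b$, part (1) shows that $a\le x^k\le b$ for all large $k$. As $\epsilon\to0$, both $a$ and $b$ tend to $x^*$, and hence $x^k\to x^*$.
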